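# A long-memory projection algorithm for nonlinear systems of equations under an angle condition weaker than monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ma and Wang proved that a conjugate gradient projection algorithm drives the residual of a solvable, continuous, monotone system $h(x)=0$ with a convex constraint to zero. We reach the same conclusion, with a new derivative-free algorithm, when the cosine of the angle between $h(x)-h(y)$ and $x-y$ is only bounded below by $-\theta$, for any $\theta\in[0,1)$. The results are as follows: (i) convergence holds if the local moduli of continuity are $o(r^{\nu_*})$, where $\nu_*=(1-\sqrt{1-\theta^2})/(1+\sqrt{1-\theta^2})$, and the constraint satisfies a compatibility condition; for $\theta=0$ these are exactly the assumptions of Ma and Wang; (ii) for Hölder exponents above $\nu_*$, with no constraint or with a feasible weak Minty solution, the number of evaluations needed for residual $\epsilon$ is polynomial in $1/\epsilon$ and independent of the dimension; (iii) for unconstrained Lipschitz systems, the best dimension-free exponent of deterministic methods lies between $\pi/(2\arccos\theta)$ and $\pi/(2\arccos\sqrt\theta)$; (iv) if $\theta>0$ and the compatibility condition is omitted, deterministic methods can need exponentially many evaluations in the dimension.

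**Keywords:** constrained nonlinear systems of equations; derivative-free method; nonmonotone mapping; global convergence; evaluation complexity

**Mathematics Subject Classification:** 65H10, 65K05, 90C56

## 1. Introduction

### 1.1. Background overview

Many models in equilibrium analysis and signal processing lead to the problem
$$h(x)=0,\qquad x\in H,\tag{1.1}$$
where $H\subseteq\mathbb R^n$ is non-empty, closed and convex, and $h:\mathbb R^n\to\mathbb R^n$ is continuous. The norm and inner product are Euclidean, and $h_k=h(x_k)$.

Large systems call for methods that use only values of $h$. Ma and Wang [1] combined a hybrid conjugate gradient (CG) direction with a hyperplane projection. Their Theorem 1 states that the resulting Algorithm MPHL satisfies $\|h_k\|\to0$ whenever (1.1) is solvable and $h$ is monotone. Lipschitz continuity is not required.

Related convergence results fall into two groups. The first keeps the Minty inequality $\langle h(x),x-x_*\rangle\ge0$ at a solution $x_*$. Solodov and Svaiter [2] and Burachik and Díaz Millán [3] used it for continuous variational inequalities. Ibrahim et al. [4] treated non-Lipschitz pseudomonotone equations. For monotone equations, Hamiss et al. [5] gave a spectral CG method without Lipschitz continuity, and Yoon et al. [6] proved rates under Hölder continuity.

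The second group allows the weak Minty inequality
$$\langle h(x),x-x_*\rangle\ge-\rho\|h(x)\|^2\qquad(x\in\mathbb R^n),\tag{1.2}$$
but restricts $\rho$ in terms of a Lipschitz constant $L$. Following Diakonikolas et al. [7] and Pethick et al. [8], Alacaoglu et al. [9] reached $\rho L<1$, the largest range known to us.

We replace monotonicity by the condition that, for some $\theta\in[0,1)$,
$$\langle h(x)-h(y),x-y\rangle\ge-\theta\|h(x)-h(y)\|\,\|x-y\|\qquad(x,y\in\mathbb R^n).\tag{1.3}$$
Thus the angle bound $90^\circ$ becomes any bound below $180^\circ$. The condition itself is known. Kovalev and Onninen [10] used a differential version to study invertibility. Quan et al. [11] used it for transistor circuits, with algorithms that evaluate resolvents. We know of no earlier dimension-free guarantee for this nonlinear class based only on values of $h$.

The class is considerably larger than the monotone one.

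- It contains all $L$-Lipschitz mappings with $\langle h(x)-h(y),x-y\rangle\ge-\rho\|h(x)-h(y)\|^2$ and $\rho L<1$. Take $\theta=\rho L$.
- It contains mappings accretive in any norm on $\mathbb R^n$. Equivalence of norms gives $\|x-y\|\le C\|x-y+\lambda(h(x)-h(y))\|$ for all $\lambda>0$, and minimizing over $\lambda$ gives (1.3).
- For $\theta>0$ it contains $h(u,v)=(0,v-\theta u)$, which satisfies (1.2) for no zero $x_*$ and no $\rho$.
- It contains the signal restoration mapping of [1], which need not be monotone (Section 5).

Conversely, the one-point condition (1.2) does not imply (1.3).

Algorithm MPHL itself fails for every $\theta>0$. Let $H=\mathbb R^2$ and $h=\varepsilon Q$, where $Q$ is a rotation with $\langle Qx,x\rangle=-\theta\|x\|^2$. Its trial points satisfy $\|z_k-x_k\|\le C\varepsilon\|x_k\|$, with $C$ depending only on its parameters. For small $\varepsilon$,
$$\langle h(z_k),x_k\rangle\le\|h(z_k)\|\big(\|z_k-x_k\|-\theta\|z_k\|\big)\le0.$$
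The update subtracts a nonnegative multiple of $h(z_k)$, so $\|x_{k+1}\|\ge\|x_k\|$. A different algorithm is therefore needed.

### 1.2. Formulation of search direction

A three-term CG direction remembers the preceding step. Our direction remembers averages of the past over many time scales.

Fix a centre $x$, numbers $t>0$ and $s,\tau\in(0,1)$, and positive integers $J,N$. Put
$$\lambda_j=t(1-s)^{j-J},\quad \tau_j=\tau^{j+1}\quad(0\le j\le J),\qquad \mu_j=\lambda_{j-1}-\lambda_j=s\lambda_{j-1}\quad(1\le j\le J).$$
Start with $c_0=\dots=c_J=x$. For $l=0,\dots,N-1$, compute
$$d=-h(c_0)+\Big(1-\frac lN\Big)h(x)-t(c_0-x)-\sum_{j=1}^J\mu_j(c_0-c_j),\tag{1.4}$$
set $c_{-1}=c_0+d/\lambda_0$, and update simultaneously
$$c_j\leftarrow c_j+\tau_j(c_{j-1}-c_j)\qquad(0\le j\le J).\tag{1.5}$$
The output is the final $c_J$. It is intended to approximate the solution of $h(z)+t(z-x)=0$.

The construction is an explicit version of the classical continuation in the resolvent parameter associated with Minty's theorem [12]. Attraction towards past iterates also occurs in negative momentum [13] and Lookahead [14]. The new ingredient is an estimate of how errors grow along the chain of averages when $h$ is neither monotone nor Lipschitz continuous.

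## 2. Description of the proposed algorithm

First, we replace the line search by a search over the memory parameters. List the integer triples $(p,q,J)$ with $2\le p\le J$ and $q\ge2$ in nondecreasing order of $N=q^{2J+4}$. For each triple in turn, run (1.4)–(1.5) with $s=1/p$ and $\tau=1/q$. Given a tolerance $\eta>0$, accept the first output $z$ such that
$$\|h(z)+t(z-x)\|\le t\eta.\tag{2.1}$$
This search uses neither $\theta$ nor a modulus of continuity.

Up to a trial of length $N$, all triples have $q\le N^{1/8}$ and $p\le J\le\frac12\log_2N\le N^{1/4}$. These trials therefore use at most $N^{5/8}(N+1)\le N^2$ evaluations in total, and store $O(\log N)$ vectors.

Second, feasibility is restored by the Euclidean projection $P_H$. It satisfies
$$\|P_H[z]-y\|^2+\|P_H[z]-z\|^2\le\|z-y\|^2\qquad(y\in H).\tag{2.2}$$

Finally, we combine these steps into a long-memory projection algorithm. Its outer loop is a projected inexact proximal iteration with summable errors, in the manner of Rockafellar [15].

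**Algorithm LMP**

> **Input:** $x_0\in H$ and positive sequences with $\sigma_k\to0$ and $\sum_k\eta_k<\infty$. Set $k=0$.
>
> **While** $h_k\ne0$:
>
> 1. Set $t_k=\sigma_k/(1+\|x_k-x_0\|)$.
> 2. Find $z_k$ by the search (2.1) with $(x,t,\eta)=(x_k,t_k,\eta_k)$.
> 3. Set $x_{k+1}=P_H[z_k]$ and increase $k$ by one.

If the left side of (2.1) vanishes, step 3 coincides with the hyperplane projection step of [1] with relaxation factor one.

## 3. Analysis of algorithmic properties

Throughout, let
$$M=\frac1{\sqrt{1-\theta^2}},\qquad K=\frac{M+1}2,\qquad \nu_*=1-\frac1K=\frac{M-1}{M+1},\qquad F_t=h+tI.$$
The modulus of $h$ on a ball is the function $\omega(r)=\sup\|h(x)-h(y)\|$, where $x,y$ range over the ball with $\|x-y\|\le r$.

### 3.1. Properties of search direction

We begin with the consequences of the angle condition.

**Lemma 1.** *Let $h$ be continuous and satisfy (1.3), and let $t>0$. Then $F_t$ is a homeomorphism of $\mathbb R^n$ and satisfies (1.3). With $b=F_t(x)-F_t(y)$,*
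$$t\|x-y\|\le M\|b\|,\qquad \|h(x)-h(y)\|\le M\|b\|,\qquad t\langle x-y,b\rangle\le K\|b\|^2.\tag{3.1}$$

*Proof.* Put $A=t\|x-y\|$ and $B=\|h(x)-h(y)\|$. Then
$$\|b\|^2\ge A^2+B^2-2\theta AB=(B-\theta A)^2+A^2/M^2.$$
This gives the first inequality, and exchanging $A$ and $B$ gives the second.

The vector $(\theta,1/M)$ has length one, and $(2AB,|A^2-B^2|)$ has length $A^2+B^2$. By the Cauchy–Schwarz inequality, $|A^2-B^2|\le M\|b\|^2$. The third inequality now follows from
$$2t\langle x-y,b\rangle=\|b\|^2+A^2-B^2.$$

By the first inequality, $F_t$ is injective, has closed range, and has a continuous inverse on its range. The range is open by invariance of domain, so it is $\mathbb R^n$. Finally, adding a positive multiple of $x-y$ to a vector cannot increase its angle with $x-y$. Hence $F_t$ satisfies (1.3). □

The next lemma shows that the averages follow the solutions of a chain of regularized equations.

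**Lemma 2.** *Let $h$ be as in Lemma 1, and suppose that $\kappa=Ks+11\tau\le1/2$. Let $\Delta>0$ and $\delta=(1-\kappa)^J\Delta$. Let $\omega$ be the modulus of $h$ on the closed ball with centre $x$ and radius $M\|h(x)\|/t+3\Delta$. If*
$$2\omega(\delta)\le\lambda_0\delta,\qquad N\tau^{J+2}t\Delta\ge M\|h(x)\|,\tag{3.2}$$
*then the output of (1.4)–(1.5) is within $\Delta$ of $F_t^{-1}(tx)$.*

*Proof.* After $l$ steps, define for $0\le j\le J$
$$b_j=\Big(1-\frac lN\Big)h(x)+tx+\sum_{i>j}\mu_ic_i,\qquad y_j=F_{\lambda_j}^{-1}(b_j).$$
Set $y_{-1}=y_0$. For $-1\le j\le J$, put $e_j=c_j-y_j$ and $\delta_j=(1-\kappa)^{J-j}\Delta$. We prove by induction on $l$ that
$$\|e_j\|\le\delta_j\qquad(0\le j\le J).\tag{3.3}$$
At $l=0$ we have $b_j=F_{\lambda_j}(x)$, so these errors vanish. At $l=N$, the case $j=J$ is the assertion of the lemma. Assume (3.3) at a step $l<N$, and mark updated quantities by $+$. Note that $Ms\le2Ks\le1$.

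First, we compare neighbouring targets. Let $p_j=y_{j-1}-y_j$. For $j\ge1$,
$$F_{\lambda_{j-1}}(y_{j-1})-F_{\lambda_{j-1}}(y_j)=\mu_je_j.$$
Thus (3.1) gives
$$\|p_j\|\le Ms\|e_j\|,\qquad \langle p_j,e_j\rangle\le Ks\|e_j\|^2.\tag{3.4}$$
These inequalities also hold for $p_0=0$.

Next, we bound $e_{-1}$. We have $\|y_J-x\|\le M\|h(x)\|/t$ by (3.1), and
$$\|y_0-y_J\|\le Ms\sum_{j=1}^J\delta_j\le Ms\Delta/\kappa\le2\Delta.$$
So $y_0$ and $c_0$ lie in the stated ball. Since $\lambda_0c_{-1}=b_0-h(c_0)$ and $\lambda_0y_0=b_0-h(y_0)$,
$$\|e_{-1}\|\le\omega(\delta)/\lambda_0\le\delta/2\le\delta_{-1}.$$

Now consider the update with the targets held fixed. For $0\le j\le J$,
$$c_{j-1}-c_j=e_{j-1}+p_j-e_j,\qquad \|c_{j-1}-c_j\|\le3\delta_j.$$
By (3.4),
$$\|e_j+\tau_j(p_j-e_j)\|^2\le\big(1-2\tau_j(1-Ks)+4\tau_j^2\big)\|e_j\|^2.$$
Using $\sqrt{1+a}\le1+a/2$ and $\tau_j\le\tau$, we obtain
$$\|c_j^+-y_j\|\le\big(1-\tau_j(1-Ks)+2\tau\tau_j+\tau_j(1-\kappa)\big)\delta_j=(1-9\tau\tau_j)\delta_j.\tag{3.5}$$

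Finally, we bound the movement of the targets. For $i>j$ we have $\mu_i\le s\lambda_j$ and $\tau_i\delta_i\le(2\tau)^{i-j}\tau_j\delta_j$. Since $\tau\le1/22$, (3.1) and (3.2) give
$$\begin{aligned}\|y_j^+-y_j\|&\le\frac{M\|h(x)\|}{Nt}+3Ms\sum_{i>j}\tau_i\delta_i\\&\le\tau\tau_J\delta_J+\frac{6\tau}{1-2\tau}\tau_j\delta_j\le9\tau\tau_j\delta_j.\end{aligned}$$
Adding this to (3.5) proves (3.3) at the next step. □

### 3.2. Properties of convergence

We use the following assumptions.

**(S1)** Problem (1.1) has a solution.

**(S2)** The mapping $h$ satisfies (1.3) with $\theta\in[0,1)$.

**(S3)** On every ball, the modulus of $h$ satisfies $\omega(r)=o(r^{\nu_*})$ as $r\downarrow0$.

**(S4)** At least one of the following holds:

- (a) some solution $x_*$ of (1.1) satisfies (1.2) with some $\rho\ge0$, however large;
- (b) the zero set of $h$ is bounded and contained in $H$;
- (c) $H=\mathbb R^n$.

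For $\theta=0$, (S2) is monotonicity, (S3) is continuity, and (S4)(a) holds automatically with $\rho=0$. The assumptions then coincide with those of [1, Theorem 1].

For every $\theta<1$ we have $\nu_*<1$, so Lipschitz continuity is never required. For example, an angle bound of $135^\circ$ permits every Hölder exponent above $3-2\sqrt2\approx0.172$. Under (S1), condition (b) holds whenever $h$ has only one zero.

**Lemma 3.** *Under (S2) and (S3), the search (2.1) terminates for all $x\in\mathbb R^n$ and $t,\eta>0$.*

*Proof.* By continuity, there is $\Delta>0$ such that all points within $\Delta$ of $F_t^{-1}(tx)$ satisfy (2.1). This fixes the ball in Lemma 2.

Consider the triples $(p,p^2,p^2)$ as $p\to\infty$. Then $\kappa=K/p+11/p^2$, and
$$\log\delta=-Kp+O(1),\qquad \log\lambda_0=p+O(1).$$
Hence $\delta\to0$, while $\lambda_0\delta^{1/K}$ stays bounded away from zero. By (S3),
$$\frac{\omega(\delta)}{\lambda_0\delta}=\frac{\omega(\delta)}{\delta^{\nu_*}}\cdot\frac1{\lambda_0\delta^{1/K}}\to0.$$
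Also $N\tau^{J+2}=q^{J+2}\to\infty$. Lemma 2 therefore applies for large $p$. Only finitely many triples precede any given one, so the search terminates. □

We can now state the main result. If the algorithm stops, its last iterate solves (1.1), so we consider infinite sequences.

**Theorem 1.** *Under (S1)–(S4), Algorithm LMP is well defined, its iterates belong to $H$, and*
$$\lim_{k\to\infty}\|h_k\|=0.$$
*If $h$ is monotone or has only one zero, then $\{x_k\}$ converges to a solution of (1.1).*

*Proof.* Lemma 3 shows that the algorithm is well defined. Let $x_*$ be a solution, chosen to satisfy (1.2) in case (a), and put $D_k=\|x_k-x_*\|$. By (2.1),
$$\|z_k-x_*+h(z_k)/t_k\|\le D_k+\eta_k.\tag{3.6}$$
The second inequality in (3.1) and the choice of $t_k$ give
$$\|h(z_k)\|\le Mt_k(D_k+\eta_k)\to0.\tag{3.7}$$
This settles case (c), where $x_{k+1}=z_k$. In the other cases, we show that $\{z_k\}$ is bounded and $\|x_{k+1}-z_k\|\to0$. Uniform continuity on bounded sets then gives the conclusion.

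In case (a), expand the square of (3.6). By (1.2),
$$\|z_k-x_*\|^2+(1-2\rho t_k)\|h(z_k)\|^2/t_k^2\le(D_k+\eta_k)^2.$$
For large $k$ we have $2\rho t_k\le1$, and then (2.2) yields
$$D_{k+1}^2+\|x_{k+1}-z_k\|^2\le\|z_k-x_*\|^2\le(D_k+\eta_k)^2.\tag{3.8}$$
Since $\sum\eta_k<\infty$, the sequence $D_k$ converges. Both required properties follow from (3.8).

In case (b), choose an open ball containing all zeros, and let $m>0$ be the minimum of $\|h\|$ on its boundary. Take $z$ outside this ball and $t>0$. The preimage under $F_t$ of the segment $[F_t(x_*),F_t(z)]$ is a continuous path from $x_*$ to $z$. It meets the boundary at a point $y$, and (3.1) gives
$$m\le\|h(y)\|\le M\|F_t(z)-F_t(x_*)\|\le M\big(\|h(z)\|+t\|z-x_*\|\big).$$
Letting $t\downarrow0$ shows that $\|h(z)\|\ge m/M$. By (3.7), $\{z_k\}$ is bounded. Its cluster points are zeros and hence lie in $H$. Thus $\|x_{k+1}-z_k\|=\operatorname{dist}(z_k,H)\to0$.

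If $h$ has only one zero, case (b) shows that $\{x_k\}$ is bounded and has that zero as its only cluster point. If $h$ is monotone, case (a) applies to every solution. Taking $x_*$ to be a cluster point gives $D_k\to0$. □

## 4. Evaluation complexity for nonlinear systems of equations

### 4.1. Upper bounds

In fixed dimension, even exhaustive search eventually finds small residuals. The next theorem shows that, above the threshold $\nu_*$, Algorithm LMP has polynomial cost independent of the dimension. Its normalizations amount to a choice of units for $x$ and $h$.

**Theorem 2.** *Assume (S1), (S2), and either (S4)(a) or (S4)(c). In the latter case, let $x_*$ be any solution and put $\rho=0$. Suppose that $\|x_0-x_*\|\le1$ and, for some $\nu\in(\nu_*,1]$,*
$$\|h(x)-h(y)\|\le\|x-y\|^\nu\qquad\text{whenever }\|x-y\|\le1.$$
*Given $0<\epsilon\le1/2$, put $m=\lceil4(2/\epsilon)^{2/\nu}\rceil$. For $k<m$, choose $\eta_k=1/m$ and $\sigma_k=\epsilon/(4M(1+\rho))$. Then Algorithm LMP finds a point of $H$ with residual at most $\epsilon$ within $((1+\rho)/\epsilon)^C$ evaluations, storing $O(\log((1+\rho)/\epsilon))$ vectors. The constants depend only on $\theta$ and $\nu$.*

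*Proof.* In case (c), (3.7) shows that one iteration suffices. In case (a), (3.8) holds for all $k<m$. It gives $D_k\le1+k/m$ and
$$\sum_{k<m}\|x_{k+1}-z_k\|^2\le1+\sum_{k<m}\Big(\frac{2D_k}m+\frac1{m^2}\Big)\le4.$$
Some $k<m$ therefore has $\|x_{k+1}-z_k\|^\nu\le\epsilon/2$. Since (3.7) gives $\|h(z_k)\|\le\epsilon/2$, we obtain $\|h_{k+1}\|\le\epsilon$.

In each of these iterations, $\|h_k\|\le2$ and $\sigma_k/4\le t_k\le1$. With $\Delta=(t_k\eta_k/2)^{1/\nu}$, every point within $\Delta$ of $F_{t_k}^{-1}(t_kx_k)$ satisfies (2.1).

Since $K(1-\nu)<1$, we can fix a large $p$ and $q=p^2$, depending only on $\theta,\nu$, such that
$$\kappa\le\frac12,\qquad a:=\frac{(1-\kappa)^{1-\nu}}{1-1/p}>1.$$
Conditions (3.2) follow from
$$t_k\Delta^{1-\nu}a^J\ge2,\qquad q^{J+2}t_k\Delta\ge2M.$$
Both hold for some $J\ge p$ with $J=O(\log((1+\rho)/\epsilon))$. By Section 2, each search costs at most $q^{4J+8}$ evaluations and stores $O(J)$ vectors. There are at most $m$ searches. □

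For Lipschitz mappings, another memory kernel gives an explicit exponent. This variant needs the problem constants and stores all iterates of the current run.

**Theorem 3.** *Let $H=\mathbb R^n$, and let $h$ be $L$-Lipschitz, satisfy (1.3), and have a zero $x_*$ with $\|x_0-x_*\|\le R$. Fix $\beta\in(0,1)$ with $\cos^2(\pi\beta/2)>\theta$. For $0<\epsilon\le LR$, a deterministic method finds $x$ with $\|h(x)\|\le\epsilon$ using at most*
$$C(\theta,\beta)\,(LR/\epsilon)^{1/\beta}$$
*evaluations.*

The iteration discretizes a fractional differential equation, whose linear stability in sectors is classical [16]. The proof uses a multiplier of Zames–Falb type [17] and the homotopy argument of Megretski and Rantzer [18].

*Proof.* Put
$$a=\frac{1-\beta}2,\quad b=\frac{1+\beta}2,\quad c=\cos\frac{\pi\beta}2,\quad \gamma=c-\frac\theta c>0,\quad \alpha=\frac{\beta\gamma}{8L}.$$
Write $(1-z)^\beta=1-\sum_{i\ge1}w_iz^i$. Here $w_i>0$, $w_1=\beta$ and $\sum w_i=1$.

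Fix $0<t\le L$, and let $F(y)=h(y)+t(y-x_0)$. We first show how to halve $\|F(x)\|$ from any point $x$. Set $u_l=0$ for $l\le0$, and iterate
$$u_{l+1}=\sum_{i\ge1}w_iu_{l+1-i}-\alpha(g_l+f_l),\qquad g_l=F(x+u_l)-F(x).\tag{4.1}$$
For now, $f$ is any square-summable sequence vanishing for $l<0$. With $(Bu)_l=u_{l-1}$, the recurrence reads
$$(I-B)^\beta u=-\alpha B(g+f).$$

*Step 1: seminorms.* For square-summable sequences, let $\hat u(\xi)=\sum_lu_le^{il\xi}$ and define, for $s\ge0$,
$$[u,v]_s=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{i\xi}|^{2s}\operatorname{Re}\langle\hat u,\hat v\rangle\,d\xi,\qquad |u|_s^2=[u,u]_s.$$
For $0<s<1$, the discrete fractional Laplacian has the representation
$$[u,v]_s=\frac{\sin\pi s}{\pi}\sum_{m\ge1}k_s(m)\sum_l\langle u_{l+m}-u_l,v_{l+m}-v_l\rangle,\tag{4.2}$$
where $k_s(m)=\int_0^1r^{m-s-1}(1-r)^{2s}\,dr$. To verify it, put $X=|1-e^{i\xi}|^2$, sum the geometric series, and substitute $y=(1-r)^2/r$. This gives
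$$\sum_{m\ge1}k_s(m)|1-e^{im\xi}|^2=\int_0^\infty\frac{Xy^{s-1}}{X+y}\,dy=\frac{\pi X^s}{\sin\pi s},$$
and Parseval's identity yields (4.2).

*Step 2: estimates when $u\in\ell^2$.* By Cauchy–Schwarz, $k_{1/2}(m)^2\le k_a(m)k_b(m)$. Also $\sin\pi a=\sin\pi b=c$. Since $F$ satisfies (1.3) and is $2L$-Lipschitz, (4.2) gives
$$[g,u]_{1/2}\ge-\frac\theta c|g|_a|u|_b,\qquad |g|_b\le2L|u|_b.$$
Now $|\arg(1-e^{i\xi})|\le\pi/2$ and $|1-e^{i\xi}|\le2$. Together with the recurrence, this gives
$$[(I-B)^\beta u,u]_{1/2}\ge c|u|_b^2,\qquad \alpha|g|_a\le|u|_b+\alpha|f|_a,$$
$$|[g-Bg,u]_{1/2}|\le2|g|_b|u|_b,\qquad |[Bf,u]_{1/2}|\le|f|_a|u|_b.$$
Pairing the recurrence with $u$ in $[\cdot,\cdot]_{1/2}$, we find
$$c|u|_b^2\le\Big(\frac\theta c+4\alpha L\Big)|u|_b^2+\alpha\Big(1+\frac\theta c\Big)|f|_a|u|_b.$$
Hence $|u|_b\le4\alpha|f|_a/\gamma$.

Let $E=|g+f|_0=|u|_\beta/\alpha$. By (3.1),
$$|u|_0\le(M/t)(E+|f|_0).\tag{4.3}$$
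For $\Lambda>0$ and $y\ge0$, we have $y^\beta\le\Lambda^\beta+\Lambda^{-a}y^b$. Therefore $|u|_\beta\le\Lambda^\beta|u|_0+\Lambda^{-a}|u|_b$. Choosing $\Lambda^\beta=\alpha t/(11M)$ yields
$$E\le\frac1{10}|f|_0+\frac5\gamma\Lambda^{-a}|f|_a.\tag{4.4}$$
Since $|f|_a\le2|f|_0$, (4.3) and (4.4) imply $|u|_0\le G|f|_0$, where $G$ depends only on $\theta,\beta,L,t$.

*Step 3: square summability.* Replace $h$ by $\zeta h$, where $0\le\zeta\le1$. Call $\zeta$ admissible if (4.1) then produces $u\in\ell^2$ for every allowed input $f$. Step 2 applies to all admissible $\zeta$ with the same $G$.

The value $\zeta=0$ is admissible. Indeed, $\alpha t\le w_1$, so the recurrence is then linear with a convolution kernel of $\ell^1$ norm $1-\alpha t<1$.

Suppose that $\zeta$ is admissible and $|\zeta'-\zeta|\le1/(2LG)$. Let $u$ be generated with $\zeta'$ and input $f$. Up to time $m$, it agrees with the sequence generated with $\zeta$ and input
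$$f_l+(\zeta'-\zeta)\big(h(x+u_l)-h(x)\big)\mathbf 1_{\{l\le m\}}.$$
Thus $U_m=(\sum_{l\le m}\|u_l\|^2)^{1/2}$ satisfies $U_m\le G|f|_0+U_m/2$. It follows that $\zeta'$ is admissible. Finitely many such steps reach $\zeta=1$.

*Step 4: halving the residual.* Take
$$N=\big\lceil(50/\gamma)^{1/a}/\Lambda\big\rceil,\qquad f_l=\max\{0,\min\{l/N,1,3-l/N\}\}\,F(x).$$
Then $|f|_0\le\sqrt{3N}\|F(x)\|$ and $|f|_1=\sqrt{2/N}\|F(x)\|$. Hölder's inequality gives $|f|_a\le\sqrt{3N}N^{-a}\|F(x)\|$. By (4.4),
$$E\le\tfrac15\sqrt{3N}\,\|F(x)\|\le\tfrac12\sqrt N\,\|F(x)\|.$$
For $N\le l\le2N$ we have $g_l+f_l=F(x+u_l)$. The best of these points has at most half the initial residual. Finding it costs $O((L/t)^{1/\beta})$ evaluations.

*Step 5: continuation.* Let $t_i=2^{-i}L$ and $F^{(i)}(y)=h(y)+t_i(y-x_0)$. We construct $x_i$ with $\|F^{(i)}(x_i)\|\le t_iR$. This holds for $i=0$. Given $x_i$, applying (3.1) to $x_i$ and $x_*$ gives $\|h(x_i)\|\le2Mt_iR$. Therefore
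$$\|F^{(i+1)}(x_i)\|=\tfrac12\|F^{(i)}(x_i)+h(x_i)\|\le(1+2M)t_{i+1}R.$$
After $\lceil\log_2(1+2M)\rceil$ applications of Step 4, we obtain $x_{i+1}$. Stop when $2Mt_iR\le\epsilon$. Summing the geometrically increasing costs proves the theorem. □

### 4.2. Lower bounds

A deterministic method may now choose its evaluation points and its output as arbitrary functions of earlier answers. The first proof combines a Markov inequality at a corner, of the type due to Szegő [19], with Nemirovsky's rotation argument [20]. We include both arguments.

**Theorem 4.** *Let $\theta\in[0,1)$, $\beta_*=(2/\pi)\arccos\theta$ and $N\ge1$. In every sufficiently large dimension, and for every deterministic method using at most $N$ evaluations, there is an affine $1$-Lipschitz mapping $h$ satisfying (1.3), with a zero of norm one, for which the output $\hat x$ obeys*
$$\|h(\hat x)\|\ge\frac1{9(N+1)^{\beta_*}}.$$

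*Proof.* Put $m=N+1$ and
$$\Sigma=\{z\in\mathbb C:|z|\le1,\ \operatorname{Re}z\ge-\theta|z|\}.$$
Let $P$ be a complex polynomial of degree at most $m$ with $|P|\le1$ on $\Sigma$. Since $\Sigma$ contains the disc $|2z-1|\le1$, the maximum principle for $P(z)/(2z-1)^m$ gives $|P|\le3^m$ on the unit disc.

The part of the unit disc outside $\Sigma$ is parametrized by $z=-\zeta^{\beta_*}$, with $\operatorname{Re}\zeta>0$ and $|\zeta|\le1$. In this half-disc, the harmonic measure of the semicircle is
$$\frac2\pi\arg\frac{1+i\zeta}{1-i\zeta}\le2|\zeta|.$$
The diameter is mapped into $\Sigma$. By the maximum principle for subharmonic functions, $|P(-\zeta^{\beta_*})|\le3^{2m|\zeta|}$. Hence $|P|\le9$ on $|z|\le m^{-\beta_*}$, and Cauchy's estimate gives $|P'(0)|\le9m^{\beta_*}$.

Give this finite-dimensional polynomial space the supremum norm on $\Sigma$. Its dual unit ball is the absolutely convex hull of the point evaluations. There are therefore finitely many $z_i\in\Sigma$ and weights $\pi_i\ge0$ summing to one such that
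$$|P'(0)|\le9m^{\beta_*}\Big(\sum_i\pi_i|P(z_i)|^2\Big)^{1/2}\qquad(\deg P\le m).\tag{4.5}$$
Regard $A=\operatorname{diag}(z_i)$ as a real linear mapping on $\mathbb R^d$, and put $v=(\sqrt{\pi_i})_i$. Then $\|v\|=1$ and $\|A\|\le1$. By Cauchy–Schwarz, $A$ satisfies (1.3).

For any linear isometry $U:\mathbb R^d\to\mathbb R^n$, the mapping
$$h(x)=UA(U^{\mathrm T}x-v)$$
is $1$-Lipschitz, satisfies (1.3), and vanishes at $Uv$. Let $\mathcal K_j=\operatorname{span}_{\mathbb R}\{Av,\dots,A^jv\}$, with $\mathcal K_0=\{0\}$, and suppose that $n\ge d+N+1$. We may assume that exactly $N$ evaluations are made.

After the $j$th query $x^j$, define $U$ on $\mathcal K_j\ominus\mathcal K_{j-1}$ with range orthogonal to $x^1,\dots,x^j$ and to the range already chosen. After the output $x^{N+1}=\hat x$, complete $U$ on $\mathcal K_N^\perp$ in the same way. Then $U^{\mathrm T}x^j\in\mathcal K_{j-1}$. Each answer depends only on the part of $U$ already defined, so the construction is consistent.

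Since $U^{\mathrm T}\hat x\in\mathcal K_N$, we have $h(\hat x)=-UP(A)v$ for a polynomial with $\deg P\le m$ and $P'(0)=1$. Now (4.5) proves the bound. □

Let $e(\theta)$ be the infimum of the exponents $e$ for which a deterministic method solves the unconstrained Lipschitz problem with $O((LR/\epsilon)^e)$ evaluations, uniformly in $n$. Theorems 3 and 4 give
$$\frac{\pi}{2\arccos\theta}\le e(\theta)\le\frac{\pi}{2\arccos\sqrt\theta}.\tag{4.6}$$
Both bounds equal one at $\theta=0$ and tend to infinity as $\theta\to1$. Their ratio is at most $\sqrt2$, because convexity of $y\mapsto\cos\sqrt y$ on $[0,\pi^2]$ gives $\cos(\sqrt2\,\phi)\le\cos^2\phi$ for $0\le\phi\le\pi/2$.

The last bound explains why a condition on the constraint appears as soon as $\theta>0$.

**Theorem 5.** *Let $0<\theta<1$, $n\ge2$ and $H=\mathbb R^{n-1}\times\{0\}$. Suppose that a deterministic method uses fewer than $2^{n-1}-1$ evaluations and returns $\hat x\in H$. Then there is a $\sqrt2$-Lipschitz mapping satisfying (S1)–(S3), with a solution of norm at most one, for which $\|h(\hat x)\|=\theta/2$.*

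*Proof.* Write $x=(u,v)\in\mathbb R^{n-1}\times\mathbb R$, and answer every query by $(0,v-\theta/2)$. Consider the balls of radius $1/2$ around the $u$-components of the queries and the output. There are fewer than $2^{n-1}$ of them. By volume, they miss some $u_*$ with $\|u_*\|\le1$. Define
$$\varphi(u)=\theta\min\{\|u-u_*\|,1/2\},\qquad h(u,v)=(0,v-\varphi(u)).$$
This mapping is $\sqrt2$-Lipschitz and agrees with all answers. It vanishes at $(u_*,0)$ and has residual $\theta/2$ at $\hat x$.

For two points $x=(u,v)$ and $x'=(u',v')$, write $h(x)-h(x')=(0,r)$. Then
$$\langle h(x)-h(x'),x-x'\rangle=r^2+r\big(\varphi(u)-\varphi(u')\big)\ge-\theta|r|\,\|x-x'\|,$$
which is (1.3). □

## 5. Application to sparse signal restoration

Given a sensing matrix $\Theta$, an observation $y$ and $\varpi>0$, the model in [1, Section 5] minimizes
$$\tfrac12\|\Theta(x^+-x^-)-y\|^2+\varpi\sum_i(x_i^++x_i^-)$$
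over $x=(x^+,x^-)\in H=\mathbb R^n_+$. The gradient has the form $\Gamma x+b$, with $\Gamma$ symmetric and positive semidefinite. The minimizers are exactly the zeros of
$$h(x)=\min\{x,\Gamma x+b\}.\tag{5.1}$$

Without rescaling, this mapping need not be monotone. For $\Theta=3$, $y=0$ and $\varpi=1$, we have $h(1,0)=(1,-8)$ and $h(3,1)=(3,-17)$. The inner product of the differences is $-5$, so [1, Theorem 1] does not apply.

**Corollary 1.** *For all $\Theta$, $y$ and $\varpi>0$, Algorithm LMP applied to (5.1) either stops at a solution or satisfies $\|h_k\|\to0$.*

*Proof.* Let $u=x-x'$ and $v=h(x)-h(x')$. Each $v_i$ lies between $u_i$ and $(\Gamma u)_i$. Summing the inequalities $(v_i-u_i)(v_i-(\Gamma u)_i)\le0$ gives
$$\langle v,(I+\Gamma)u\rangle\ge\|v\|^2+\langle u,\Gamma u\rangle\ge0.$$
With $\ell=\|\Gamma\|$, we have $\|I-\frac2{2+\ell}(I+\Gamma)\|\le\frac\ell{2+\ell}$. Consequently
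$$\langle v,u\rangle\ge-\frac{\ell}{2+\ell}\|v\|\|u\|,$$
which proves (S2). The mapping is Lipschitz continuous, so (S3) holds. The objective is coercive on $H$, so its minimizers form a non-empty bounded subset of $H$. This gives (S1) and (S4)(b), and Theorem 1 applies. □

## 6. Conclusions

The convergence guarantee of [1] extends, with a different search direction, from monotone mappings to every angle bound below $180^\circ$. The extension assumes the continuity condition (S3) and the compatibility condition (S4), which add nothing in the monotone case. Under the hypotheses of Theorem 2, the cost is polynomial and independent of the dimension. For unconstrained Lipschitz systems, the best deterministic exponent is determined within a factor of $\sqrt2$.

These are theoretical guarantees in exact arithmetic, and we do not claim that Algorithm LMP is faster than CG methods on monotone problems. We have not determined the exact exponent in (4.6), or whether the threshold $\nu_*$ is necessary for dimension-free methods.
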